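# A Short Proof of the Cascade Theorems for Non-myopic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ players holds a binary symmetric signal about a product that is equally likely to be good or bad. One randomly called player per turn may buy it or wait for another call. Bistritz, Heydaribeni and Anastasopoulos determined when informational cascades arise in this game by reducing its perfect Bayesian equilibria (PBE) to a fixed-point equation. We prove their cascade theorems directly, without value functions or fixed-point equations. First, for a fixed discount factor $\delta<1$ and large $N$, every pure-strategy PBE is myopic on its path, up to ties, and the number of revealed signals has a geometric tail. Second, for fixed $N$ and $\delta$ above an explicit threshold, there is a PBE in which a buying cascade needs positive signals from half of the players. For a bad product, this gives an exponential probability bound with twice the earlier exponent. Finally, for $\delta=1$, there is a PBE in which nobody buys regardless of her signal until all signals are public.

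## I. Introduction

A customer who is unsure about a new product can learn from the purchases of others. Watching them takes time, and time is costly if the product is good. If customers stop acting on what they privately know, there is nothing more to learn from watching. This is an *informational cascade*, and it can lead a whole population to the wrong decision.

Cascades were identified in [1], [2], and the theory was extended to general signals in [3]. A survey is given in [4]. In the classical models each player decides once. The option to postpone an irreversible decision was studied in [5] for a single investor, in [6] for investors who observe one another, and in [7] for agents on a network.

Bistritz, Heydaribeni and Anastasopoulos [8], [9] studied a game in which players are called at random and may be called again. Their main result, Theorems 6–8 of [9], settles whether cascades survive. For fixed $\delta<1$ and large $N$, a cascade starts early. For fixed $N$ and sufficiently patient players, there are equilibria in which a cascade on a bad product is exponentially unlikely, or impossible when $\delta=1$. Their proof, the only one we know, has several stages. It derives a fixed-point equation from a Markov decision process, reduces the dimension of that equation, classifies the preferences of the players across its solutions, and analyzes an absorbing Markov chain. We prove the three theorems without these stages.

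The first contribution concerns large populations. A player is called in any given turn with probability $1/N$, so waiting is worth at most $\delta/(N(1-\delta))$, however much she might learn. For large $N$ she therefore acts myopically, and the classical argument of [2], which groups signals in pairs, applies. This covers every pure-strategy PBE, including those considered in [9].

The second contribution concerns patient players. We use the strategy profiles of [9, Th. 4], with different tie-breaking, and verify them at every information set by one formula for the reward. The underlying idea is that waiting pays only if later news could stop the purchase. This is Bernanke's bad news principle [5], and it is also used in [6] and in the proof of [9, Lemma 3]. What we add is that it suffices, when applied directly to the game, for the whole verification. It also yields an explicit threshold for $\delta$.

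No result of [9] is used in the proofs. We do not reprove its fixed-point characterization or its structural results on the solutions, which the cascade theorems turn out not to need.

Section II describes the game and Section III the beliefs. Section IV analyzes the equilibria, Section V gives the cascade theorems, and Section VI concludes. Two proofs are placed in the appendices.

### A. Notation

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The expectation of $Z$ restricted to an event $A$ is $\mathbb E[Z;A]$. Statement numbers in [9] refer to its extended arXiv version.

## II. Problem Formulation

The model is that of [9]. The value $V$ of the product is uniform on $\{-1,1\}$. Player $n\in\{1,\dots,N\}$ privately observes a signal $X^n\in\{-1,1\}$. Given $V$, the signals are independent, and each differs from $V$ with probability $p\in(0,1/2)$. Put $q=(1-p)/p$.

In each turn $t=0,1,\dots$, one player is *called*. The calls are uniform, independent of each other, and independent of $V$ and the signals. A called player who has not yet bought may buy or wait. All calls and actions are public. Seen from turn $t$, a purchase in turn $\tau\ge t$ earns $\delta^{\tau-t}V$, where $\delta\in[0,1]$. Never buying earns $0$.

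As in [9], all strategies are pure. Given the public history, the strategy of the called player is a map $\gamma_t$ from her signal to her action. We write $\mathbf 0$ and $\mathbf 1$ for the constant maps "wait" and "buy".

**Definition 1.** Fix a strategy profile. A player is *fresh* until she buys or reveals. The called player *reveals* if she is fresh and $\gamma_t$ is not constant. Her *record* $\tilde x^n$, initially $0$, is then permanently set to the signal that $\gamma_t$ maps to her observed action. Let $y=\sum_n\tilde x^n$, and let $w$ be the number of players who are not fresh.

These quantities are defined recursively at every public history, including those reached by deviations. When everyone follows the profile, nonzero records equal the true signals.

## III. Perfect Bayesian Equilibria and Beliefs

**Definition 2.** A PBE consists of a strategy profile and, for each player at each of her information sets, a belief about $V$ and the signals. Beliefs start from the prior conditioned on the player's own signal, and follow Bayes' rule after every observation of positive probability. At every information set, the player's strategy maximizes her expected reward.

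**Lemma 1.** *Fix a profile. Let $\mu^n$ be the prior conditioned on player $n$'s signal $x^n$ and on $X^m=\tilde x^m$ for every $m\ne n$ who has revealed. These beliefs follow Bayes' rule, whatever player $n$ herself does. Under $\mu^n$, the mean of $V$ is*

$$
g(\ell)=\frac{q^\ell-1}{q^\ell+1},\qquad\text{where}\quad \ell=x^n+\sum_{m\ne n}\tilde x^m. \tag{1}
$$

*Likewise, an outside observer conditions on all nonzero records and assigns odds $q^y$ to $V=1$.*

*Proof:* The calls and her own actions tell player $n$ nothing about $V$ or the signals. Suppose $m\neq n$ is called. If $m$ reveals, observing her action amounts to observing $X^m$. Otherwise, either $\gamma_t$ is constant or $\mu^n$ is already certain of $X^m$. Then only one action has positive probability, so Bayes' rule either leaves $\mu^n$ unchanged or does not apply. Finally, conditioning on a signal with value $x$ multiplies the odds of $V=1$ by $q^x$. The argument for an outside observer is the same. ∎

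We call $\ell$ the player's *score*. The function $g$ is odd and increasing, and $g(1)=1-2p$. Every PBE has the beliefs of Lemma 1 on its path. The equilibria that we construct use them at all information sets, as in [9].

## IV. Equilibrium Analysis

We begin with the test that we use for sequential rationality.

**Lemma 2.** *Suppose that, whenever a player is called and can buy, her prescribed strategy earns under $\mu^n$ at least as much as every strategy that begins with the other action. Then the profile and the beliefs of Lemma 1 form a PBE.*

*Proof:* Start at any information set and take any rival strategy. On plays where it never departs from the prescribed strategy, the rewards agree. On the other plays, condition on the information set of the first departure. By Lemma 1, the conditional law there is $\mu^n$, so the hypothesis applies. ∎

The next lemma contains all the strategic reasoning needed for large populations.

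**Lemma 3.** *Let $\delta<1$ and*

$$
N>\frac{\delta}{(1-\delta)(1-2p)}. \tag{2}
$$

*On the path of every PBE, a called player who can buy does so if $\ell\ge1$, and waits if $\ell\le-1$. Moreover, the profile "buy if and only if $\ell\geq1$" is a PBE.*

*Proof:* A player can buy $s$ turns from now only if she is called then. Waiting therefore earns at most

$$
\sum_{s\ge1}\frac{\delta^s}{N}=\frac{\delta}{N(1-\delta)}<g(1).
$$

So buying is strictly better when $\ell\ge1$. When $\ell\le-1$, buying is strictly worse than never buying. The stated profile always earns at least $0$, so it also passes the test of Lemma 2 when $\ell\le0$. ∎

For patient players we use two profiles. Let $k$ be the number of positive records. In both profiles the market is *closed* if $y=-2$. In addition,

- in **profile A**, it is closed if all $N$ players have revealed;
- in **profile B**, it is closed if $k\ge N/2$.

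Otherwise the market is *open*. The words open and closed only name the two phases of the following strategy, and buying remains possible in both.

> In an open market, buy if and only if your signal is $+1$. In a closed market, buy if and only if your score is nonnegative.

These profiles differ from those of [9, Th. 4] only in some actions taken at score zero.

**Theorem 1.** *With the beliefs of Lemma 1, profile A is a PBE for $\delta=1$, and profile B is a PBE whenever*

$$
1-\delta\le\frac{(1-2p)\,p^N}{N^2}. \tag{3}
$$

*Proof:* See Appendix A. ∎

## V. Informational Cascades

**Definition 3.** Let $R$ be the number of players who ever reveal, and let $T$ be the first turn from which on nobody reveals. If $R<N$, an *informational cascade* occurs, starting at $T$. When $V=-1$, the cascade is *bad* if a fresh player uses $\gamma_t=\mathbf 1$ during it.

The definition in [9] is worded in terms of $\gamma_t$ alone. The proofs of Theorems 6 and 7 there apply it to players who have not revealed, since only their actions can be informative. Definition 3 makes this explicit. The requirement $R<N$ ensures that merely running out of signals does not count as a cascade.

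### A. Fixed $\delta<1$ and a large population

Following [9], a profile has the form $\phi[r,y,w]$ if every called player who can buy uses $\gamma_t=\phi[r,y,w]$, where $r\in\{0,1\}$ indicates whether she has revealed. Call such a profile *monotone* if $\phi[0,y,w]=\mathbf 1$ implies $\phi[0,y,w']=\mathbf 1$ for all $w'>w$.

**Theorem 2.** *Let $\delta<1$ and let $N$ satisfy (2). In every pure-strategy PBE, for every integer $j\ge0$,*

$$
\mathbb P(R>2j)\le2^{-j}. \tag{4}
$$

*If the profile is monotone, then also*

$$
\mathbb P(T>2j)\le2^{-j}+\frac{j(2j+1)}{N}. \tag{5}
$$

*Consequently, for fixed $p$ and $\delta<1$ and any sequence $M_N\to\infty$, each of the following holds with probability tending to one as $N\to\infty$.*

1. *A cascade starts in finite time, and fewer than $M_N$ players reveal before it.*
2. *If the profiles are monotone, it starts before turn $M_N$.*

*Proof:* See Appendix B. ∎

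This contains [9, Th. 6], which also assumes monotonicity for the second assertion and further requires $M_N=o(\sqrt N)$. The equilibrium in Lemma 3 is monotone, so neither assertion is vacuous.

### B. Patient players and a fixed population

**Theorem 3.** *Fix $N$ and $p$.*

1. *For $\delta=1$, there is a PBE in which nobody uses $\gamma_t=\mathbf 1$ until all players have revealed. In particular, no bad cascade occurs when $V=-1$.*
2. *For every $\delta$ satisfying (3), there is a PBE in which nobody uses $\gamma_t=\mathbf 1$ until at least $N/2$ players have revealed positive signals. In this PBE,*

$$
\mathbb P(\text{bad cascade}\mid V=-1)\le\big(4p(1-p)\big)^{N/2}\le e^{-\frac N2(1-2p)^2}. \tag{6}
$$

*Proof:* Take profiles A and B, respectively. A player with a negative signal waits when the market is open, and also when $y=-2$. So $\mathbf 1$ is used only after the other closing condition is met.

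In profile B, a bad cascade thus requires $S=\sum_nX^n\ge0$. By Chernoff's method [10],

$$
\mathbb P(S\ge0\mid V=-1)\le\mathbb E\big[q^{S/2}\mid V=-1\big]=\big(2\sqrt{p(1-p)}\big)^N.
$$

Since $4p(1-p)=1-(1-2p)^2$, this gives (6). ∎

The two parts contain Theorems 7 and 8 of [9], where the probability bound is $e^{-\frac N4(1-2p)^2}$. As in [9], they concern a bad product. A good product is still abandoned if, for example, the first two revealed signals are negative.

## VI. Conclusions

The cascade theorems of [9] follow from two estimates on the value of waiting. In a large population with fixed $\delta<1$, a player's next call is so distant that she acts myopically, and cascades form as in the one-shot model. In a fixed population of sufficiently patient players, a player with a negative signal is willing to wait as long as her final score may be negative. Neither estimate requires a description of the set of equilibria.

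## Appendix A: Proof of Theorem 1

**The market.** Nobody reveals in a closed market. Indeed, if $y=-2$, a fresh player has score $-2\pm1<0$ and uses $\mathbf 0$. If $k\ge N/2$, her score is a sum of $N$ terms in $\{-1,0,1\}$, at least $k$ of which equal $1$. It is therefore nonnegative, and she uses $\mathbf 1$. If all have revealed, nobody is fresh.

Hence, at every history, a closed market stays closed and its records are frozen. Since $y$ starts at $0$ and moves in unit steps, we always have $y\ge-2$. In an open market every fresh player who is called reveals, and her record is $+1$ exactly when she buys at that call.

**The reward.** Suppose that player $n$ is called and can buy. Number this turn $0$ and take expectations under $\mu^n$. Consider the play in which she waits forever and the others follow the profile. Let $\mathcal F_t$ be her information and $\ell_t$ her score in turn $t$ of this play. Under any strategy of hers, the game coincides with this play until she buys. Her purchase time is thus a stopping time $\tau\le\infty$ of $(\mathcal F_t)$.

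Let $\rho>0$ be her first call by which every other player has been called since turn $0$. Waiting for the $N$ players one after another in a fixed order, with $n$ last, takes $N^2$ turns on average. So $\mathbb E\rho\le N^2$. At turn $\rho$, either the market is closed or everyone has revealed. Her score therefore has a constant value $L$ from then on. Put $G=g(L)$.

By Lemma 1, $\mathbb E[V\mid\mathcal F_t]=\mathbb E[g(\ell_s)\mid\mathcal F_t]$ for all $s\ge t$. Letting $s\to\infty$ gives $\mathbb E[V\mid\mathcal F_t]=\mathbb E[G\mid\mathcal F_t]$ by bounded convergence. Summing over the events $\{\tau=t\}$, we find that her reward is

$$
J(\tau)=\mathbb E[\delta^\tau G;\ \tau<\infty]. \tag{7}
$$

In particular, buying now earns $\mathbb EG$, and no strategy earns more than $\mathbb EG^+$. We check the hypothesis of Lemma 2 in three cases.

**Case 1: the market is closed.** Then $G=g(\ell_0)$ is known, and the prescribed strategy earns the maximum $G^+$.

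**Case 2: the market is open and $x^n=1$.** Once she has waited, her record is $-1$, whether it was set now or earlier. By (1), her score from then on is $y+2\ge0$. So $G\ge0$, and buying now earns the maximum $\mathbb EG^+$.

**Case 3: the market is open and $x^n=-1$.** We must show that the prescribed strategy earns at least $\mathbb EG$. Once she has waited, her record equals her signal, so $L$ is the final value of $y$.

In profile A, the market is closed by turn $\rho$, and she buys exactly when $L\ge0$. Since $\delta=1$, she earns $\mathbb EG^+\ge\mathbb EG$.

In profile B, there are two possibilities at turn $\rho$.

- If $k\ge N/2$, then $L\ge2k-N\ge0$, and she buys at turn $\rho$ or earlier.
- If $k<N/2$, then either $L=-2$, or everyone has revealed and $L=2k-N$. In both cases $L\le-1$, and she never buys.

By (7) and the inequality $1-\delta^\rho\le(1-\delta)\rho$, she earns at least

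$$
\mathbb E[\delta^\rho G^+]\ge\mathbb EG^+-(1-\delta)N^2. \tag{8}
$$

Given either value of $V$, all the other fresh players have negative signals with probability at least $p^N$. On that event $k$ stays below $N/2$, so $L\le-1$. Together with (3), this gives

$$
\mathbb EG^-\ge(1-2p)\,p^N\ge(1-\delta)N^2.
$$

Hence (8) is at least $\mathbb EG^+-\mathbb EG^-=\mathbb EG$, as required. ∎

## Appendix B: Proof of Theorem 2

On the equilibrium path, both signals of a fresh player have positive probability, and her score is $y\pm1$. By Lemma 3, she does not reveal when $|y|\ge2$.

Let $E_i$ be the event that the $2i$-th revelation takes place and leaves $y=0$, with $E_0$ the sure event. After an even number of revelations $y$ is even, so a further revelation requires $y=0$. Thus $\{R>2i\}\subseteq E_i$.

Consider a public history at which the $2i$-th revelation is about to take place. There $E_{i-1}$ has occurred and $y=\pm1$. By Lemma 1, $V=y$ with conditional probability $1-p$. The signal being revealed therefore equals $-y$ with probability $2p(1-p)\le1/2$. Hence $\mathbb P(E_i)\le\mathbb P(E_{i-1})/2$, which proves (4).

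Now let the profile be monotone. We claim that once a fresh player is called and does not reveal, nobody reveals again. Only fresh players can change $(y,w)$. If she uses $\mathbf 0$, then $(y,w)$ stays fixed, and every later fresh player uses $\mathbf 0$. If she uses $\mathbf 1$, then $y$ stays fixed and $w$ grows, so every later fresh player uses $\mathbf 1$. This proves the claim.

Except with probability at most $\binom{2j+1}{2}/N$, the players called in turns $0,\dots,2j$ are distinct, and so each is fresh when called. If also $R\le2j$, one of them does not reveal, and the claim gives $T\le2j$. With (4), this proves (5).

Finally, $T$ is finite because there are at most $N$ revelations. For fixed $j$, we have $2j<\min\{M_N,N\}$ for all large $N$. Letting first $N\to\infty$ and then $j\to\infty$ in (4) and (5) gives the two limiting assertions. ∎

## References

[1] A. V. Banerjee, "A simple model of herd behavior," *Quart. J. Econ.*, vol. 107, no. 3, pp. 797–817, 1992.

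[2] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Polit. Econ.*, vol. 100, no. 5, pp. 992–1026, 1992.

[3] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, no. 2, pp. 371–398, 2000.

[4] S. Bikhchandani, D. Hirshleifer, O. Tamuz, and I. Welch, "Information cascades and social learning," arXiv:2105.11044, 2021.

[5] B. S. Bernanke, "Irreversibility, uncertainty, and cyclical investment," *Quart. J. Econ.*, vol. 98, no. 1, pp. 85–106, 1983.

[6] C. Chamley and D. Gale, "Information revelation and strategic delay in a model of investment," *Econometrica*, vol. 62, no. 5, pp. 1065–1085, 1994.

[7] W. Hann-Caruthers, M. Pan, and O. Tamuz, "Network and timing effects in social learning," arXiv:2412.07061, 2024.

[8] N. Heydaribeni, I. Bistritz, and A. Anastasopoulos, "Informational cascades can be avoided with non-myopic agents," in *Proc. Allerton Conf. Commun., Control, Comput.*, 2019.

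[9] I. Bistritz, N. Heydaribeni, and A. Anastasopoulos, "Informational cascades with nonmyopic agents," *IEEE Trans. Autom. Control*, vol. 67, pp. 4451–4466, 2022. Extended version: "Do informational cascades happen with non-myopic agents?" arXiv:1905.01327.

[10] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, pp. 493–507, 1952.
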